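# Saturation of Tikhonov regularization for linear functionals in Hilbert scales under white noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 65J20, 60G15.

*Key words and phrases.* Adaptive estimation, discretization, Hilbert scales, linear functionals, lower bounds, persistence exponent, saturation.

**Abstract**

We determine how much smoothness Tikhonov regularization can exploit when a singular linear functional is estimated in white noise and the regularization parameter depends on the data in an arbitrary way. We assume that the variance of the Tikhonov estimate varies regularly and that the parameter is bounded below by a power of the noise level $\varepsilon$. A lower bound is proved for all parameter choice rules, and an adaptive rule is shown to attain its exponent. The answer involves the persistence exponent of a stationary Gaussian process. On the parameter interval used by Goldenshluger and Pereverzev, saturation occurs strictly later than classical theory suggests, and it disappears once the order of the penalty reaches a finite threshold. For the value at a point of a directly observed function on the line, with a first order penalty, the best risk on this interval has exact order $\varepsilon^{2-1/\mu}+\varepsilon^{19/10}$. Thus saturation occurs at Sobolev smoothness $\mu=10$ instead of $5/2$. Finite sets of parameters and spectrally discretized observations are also treated.

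## 1 Introduction

This paper concerns the limits of data-driven Tikhonov regularization. Let $A$ be a linear operator in a real separable Hilbert space $X$, and suppose that the data are

$$y_\varepsilon(\phi)=\langle Ax,\phi\rangle+\varepsilon\xi(\phi),\qquad \phi\in X, \tag{1}$$

where $\xi$ is a centered Gaussian process with $\mathbb E\,\xi(\phi)\xi(\psi)=\langle\phi,\psi\rangle$. The quantity of interest is $\ell_f(x)=\langle f,x\rangle$. Smoothness is measured in the Hilbert scale $\{X_r\}$ generated by an operator $L$. The operator $A$ smooths by $a$ units, $f$ has smoothness $\nu<a$, and $x$ lies in $W_\mu(M)=\{x:\|x\|_\mu\le M\}$. We write $\mathcal R[\hat\ell;W]=\sup_{x\in W}\mathbb E|\hat\ell-\ell_f(x)|^2$, and $\mathcal R^*[\varepsilon;W]$ for the infimum over all estimates. The Tikhonov method with penalty $\alpha\|x\|_s^2$ gives

$$\hat\ell_\alpha=y_\varepsilon\big(H(H^*H+\alpha I)^{-1}L^{-s}f\big),\qquad H=AL^{-s}. \tag{2}$$

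Goldenshluger and Pereverzev (2000) studied a class of regularization methods containing (2). They selected $\hat\alpha$ by the method of Lepskii (1990) from a geometric grid in $[\underline\alpha,1]$, where $\underline\alpha=\varepsilon^{2(a+s)/(a-\nu)}$ is the point at which the variance bound becomes of order one. For $f\in X_\nu$ they proved

$$\mathcal R[\hat\ell_{\hat\alpha};W_\mu(M)]\le C(\varepsilon^2\ln\varepsilon^{-1})^{\frac{\mu+\nu}{\mu+a}} \tag{3}$$

under the condition $-\nu<\mu\le 2s+a$. The logarithm cannot be removed in general (Lepskii (1990), Brown and Low (1996)). We ask how far the range of $\mu$ can be extended by a better choice of $\hat\alpha$.

Classical theory suggests an answer. The bias of (2) is in general of order at least $\alpha$, however smooth $x$ is. For a functional the smoothness of $f$ is added to that of $x$ (cf. Engl and Neubauer (1988)), and so a nonrandom parameter stops gaining from smoothness at

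$$\mu_0=2s+2a-\nu .$$

For the error in norm under bounded deterministic noise, no parameter choice rule escapes the corresponding limit; see Groetsch (1984), Neubauer (1997) and Mathé (2004). Li, Zhang and Lin (2023) proved a statistical saturation theorem for kernel ridge regression, with $L_2$ loss and a nonrandom parameter.

Our purpose is to show that $\mu_0$ is not the limit for data-driven rules in the model (1), and to find the true one. Put $\gamma=(a-\nu)/(a+s)$, and assume that $0<\gamma<1$. Assume also that the variance of (2) is $O(\varepsilon^2\alpha^{-\gamma})$ and varies regularly in $\alpha$ with index $-\gamma$. Let $\theta(\gamma)$ be the exponential decay rate of the probability that the stationary Gaussian process with correlation

$$r_\gamma(t)=\frac{\sinh((1-\gamma)t/2)}{(1-\gamma)\sinh(t/2)} \tag{4}$$

stays positive on a long interval. For rules with values in $[\underline\alpha,1]$ we prove that there is a constant $\gamma_c\in[3/8,\sqrt3/4]$ with the following properties.

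- If $\gamma\le\gamma_c$, a single rule satisfies (3) for every $\mu>-\nu$.
- If $\gamma>\gamma_c$, a single rule satisfies (3) for $-\nu<\mu<\mu_*$, while every rule misses (3) by a power of $\varepsilon$ for $\mu>\mu_*$. Here

$$\mu_*=\frac{(2+\gamma)(a+s)}{1-2\theta(\gamma)/\gamma^2}-a\;>\;\mu_0 . \tag{5}$$

For $\gamma=1/2$ we obtain $\mu_*=10s+9a$. For point evaluation from direct observations with $s=1$, the three limits $2s+a$, $\mu_0$ and $\mu_*$ are therefore $2$, $5/2$ and $10$. With $s=2$ there is no limit. The classical limit $\mu_0$ returns if the noise is deterministic, if the parameter is confined to a grid with fixed ratio in $[\underline\alpha,1]$, or if all $f\in X_\nu$ are admitted.

The mechanism is that the stochastic error of (2) changes sign as $\alpha$ decreases. At a zero only the bias remains, and it is small when $\alpha$ is small. The best risk is determined by the rare samples with no such zero. Our rule finds a good parameter with the help of a preliminary estimate that already satisfies (3). Its role is to show that the lower bound is exact, and we do not claim that it improves on the preliminary estimate.

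The closest statistical idea we know is that of Hazelton (1998) and Sain and Scott (2002), who use bandwidths at which the *bias* of a kernel estimate vanishes. Those bandwidths exist only for suitable shapes of the unknown function, whereas zeros of the noise do not depend on $x$. Sign changes of white noise smoothed at a varying scale were studied for the heat equation by Dembo and Mukherjee (2015). Our use of Slepian's inequality follows that work and Dembo, Poonen, Shao and Zeitouni (2002). The value of $\theta(1/2)$ comes from the results of Poplavskyi and Schehr (2018) and FitzGerald, Tribe and Zaboronski (2022) on random polynomials and power series.

Section 2 lists the assumptions. Section 3 studies the bias of (2) and the zeros of its noise. Section 4 contains the lower bound and the adaptive rule. Section 5 deals with discretization of the parameter and of the data.

## 2 Formulation and assumptions

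Let $L$ be an unbounded self-adjoint operator, bounded below by a positive constant, and let $\|u\|_r=\|L^ru\|$. Fix $a\ge0$, $s\ge0$ and $\nu\in(-s,a)$, so that $0<\gamma<1$.

**Assumption 1** *For every real $r$, the operator $A$ is an isomorphism of $X_{r-a}$ onto $X_r$.*

Goldenshluger and Pereverzev assume that $A$ has dense range and that $d\|u\|_{r-a}\le\|Au\|_r\le D\|u\|_{r-a}$ for all $r$. This implies Assumption 1. Indeed, the operators $L^rAL^{a-r}$ are bounded below, and they are norm continuous in $r$ because they extend to a bounded analytic family. The one with $r=0$ is onto, hence all are.

Put $T=H^*H$. Both $H$ and, by duality, $H^*$ map $X_r$ isomorphically onto $X_{r+a+s}$. Thus $T^k$ maps $X$ isomorphically onto $X_{2k(a+s)}$ for $k=1,2,\dots$, and interpolation and duality give

$$\|u\|_r\asymp\|T^{-r/(2(a+s))}u\|,\qquad r\in\mathbb R. \tag{6}$$

Let $f\in X_{-s}$ be nonzero and $h=L^{-s}f$. Let $E(\cdot)$ be the spectral measure of $T$, and $m(\cdot)=\|E(\cdot)h\|^2$. The variance of $\hat\ell_\alpha$ is $\varepsilon^2\sigma^2(\alpha)$, where

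$$\sigma^2(\alpha)=\int\frac{\lambda}{(\lambda+\alpha)^2}\,m(d\lambda).$$

**Assumption 2** *(i) $\sigma^2(\alpha)\le C\alpha^{-\gamma}$ for all $\alpha>0$. (ii) For every $t>0$, $\sigma^2(t\alpha)/\sigma^2(\alpha)\to t^{-\gamma}$ as $\alpha\to0$.*

By (6), part (i) holds for every $f\in X_\nu$. Part (ii) implies $\sigma^2(\alpha)=\alpha^{-\gamma+o(1)}$ as $\alpha\to0$. For this and other facts on regular variation see Bingham, Goldie and Teugels (1987).

**Example 1** (a). Let $L\varphi_k=k\varphi_k$ for an orthonormal basis $\{\varphi_k\}$, let $A=L^{-a}$, and put $f_k=\langle f,\varphi_k\rangle$. Then
$$\sigma^2(\alpha)=\sum_k k^{2a}f_k^2(1+\alpha k^{2(a+s)})^{-2}.$$
Summation by parts shows that Assumption 2 holds if $\sum_{k\le n}k^{2a}f_k^2$ is $O(n^{2(a-\nu)})$ and varies regularly with index $2(a-\nu)$. One instance is $f_k=k^{-\nu-1/2}/\ln(k+1)$, for which $f\in X_\nu$. Another is point evaluation in the trigonometric basis, with $\nu=-1/2$ and $s>1/2$.

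(b). Let $X=L_2(\mathbb R)$, $L=(1-d^2/dt^2)^{1/2}$, $A=I$, $s=1$ and $\ell_f(x)=x(0)$. Then (2) is the kernel estimate with kernel $e^{-|t|/w}/(2w(1+\alpha))$, where $w^2=\alpha/(1+\alpha)$. Integration gives

$$\sigma^2(\alpha)=\frac1{4w(1+\alpha)^2},\qquad \operatorname{corr}(\hat\ell_\alpha,\hat\ell_{\alpha'})=\frac{2\sqrt{ww'}}{w+w'} . \tag{7}$$

The assumptions hold with $a=0$, $\nu=-1/2$ and $\gamma=1/2$. Here $\underline\alpha=\varepsilon^4$. With the usual calibration $\varepsilon^2=1/n$, this corresponds to the bandwidth $1/n$.

A *rule* with values in $\Lambda\subset(0,\infty)$ is any measurable $\Lambda$-valued function $\hat\alpha$ of the data. Define

$$\mathcal R_\Lambda[\varepsilon;W]=\inf_{\hat\alpha}\mathcal R[\hat\ell_{\hat\alpha};W],\qquad \Delta(\Lambda)=\inf_{\alpha\in\Lambda}|\hat\ell_\alpha-\ell_f(x)| .$$

Our saturation bounds are proved for $\mathbb E\Delta^2(\Lambda)$. They therefore apply even to a rule that knows $x$.

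Throughout, $\mu>-\nu$ and $M>0$ are fixed and $\varepsilon\to0$. Constants $c,C$ and terms $o(1)$ may depend on all fixed quantities, but not on $x\in W_\mu(M)$. We put

$$p=\frac{\mu+\nu}{a+s},\qquad \kappa_0=\frac2{2+\gamma},\qquad \alpha_*=\varepsilon^{\kappa_0}.$$

Then $p/(p+\gamma)=(\mu+\nu)/(\mu+a)$, and $\mu=\mu_0$ corresponds to $p=2$. Moreover $\varepsilon\alpha_*^{-\gamma/2}=\alpha_*$, so the classical saturated risk is $\alpha_*^2$.

## 3 Regularized estimator and the zeros of its noise

The error of (2) is

$$e(\alpha):=\ell_f(x)-\hat\ell_\alpha=b(\alpha)+\varepsilon Z(\alpha),$$

where $b(\alpha)=\langle\alpha(T+\alpha I)^{-1}h,L^sx\rangle$ and $Z(\alpha)=-\xi(H(T+\alpha I)^{-1}h)$. We take a version of $Z$ with smooth paths. Its covariance is

$$K(\alpha,\beta)=\int\frac{\lambda\,m(d\lambda)}{(\lambda+\alpha)(\lambda+\beta)} .$$

Writing sd for the standard deviation, we obtain by comparing integrands

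$$K(\alpha,\beta)\ge\sigma^2(\beta)\min\{1,\beta/\alpha\},\qquad \operatorname{sd}Z^{(k)}(\alpha)\le k!\,\alpha^{-k}\sigma(\alpha). \tag{8}$$

Let $\lambda_j=2^{-j}\|T\|$ and $I_j=(\lambda_{j+1},\lambda_j]$ for $j\ge0$. Since $m(I_j)\le8\lambda_j\sigma^2(\lambda_j)$, Assumption 2(i) gives

$$m(I_j)\le C\lambda_j^{1-\gamma},\qquad \int_{\lambda<\tau}\lambda\,m(d\lambda)\le C\tau^{2-\gamma}. \tag{9}$$

The first two lemmas are of a standard kind. We prove them because $f$ need not belong to $X_\nu$.

**Lemma 3.1** *Let Assumptions 1 and 2(i) hold. For $x\in W_\mu(M)$ and $\alpha\le1$,*

$$|b(\alpha)|\le C\begin{cases}\alpha^{p/2},&p<2,\\ \alpha(1+\ln\alpha^{-1})^{1/2},&p=2,\\ \alpha,&p>2.\end{cases}$$

*There is an element $x_0\in W_\mu(M)$, belonging to every $X_r$, for which $b(\alpha)\ge c_0\min\{\alpha,1\}$ for all $\alpha>0$, with $c_0>0$.*

**Proof** For a bounded Borel function $R$, (6) and (9) give

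$$|\langle R(T)h,L^sx\rangle|^2\le C\int R^2(\lambda)\lambda^{p+\gamma-1}m(d\lambda)\le C\sum_j\lambda_j^{p}\sup_{I_j}R^2. \tag{10}$$

The case $R=1$ shows that $\ell_f$ is bounded on $X_\mu$. The bias corresponds to $R(\lambda)=\alpha/(\lambda+\alpha)\le\min\{1,\alpha/\lambda\}$, which yields the upper bounds.

Choose $\tau_0>0$ with $m[\tau_0,\infty)>0$, and put $x_0=cL^{-s}E[\tau_0,\infty)h$ with small $c>0$. For this element $b(\alpha)=c\int_{\lambda\ge\tau_0}\alpha(\lambda+\alpha)^{-1}m(d\lambda)$. □

**Lemma 3.2** *Let Assumptions 1 and 2(i) hold.*

*(i) There is an estimate $\tilde\ell$, independent of $\mu$ and $M$, with $\mathcal R[\tilde\ell;W_\mu(M)]\le C(\varepsilon^2\ln\varepsilon^{-1})^{p/(p+\gamma)}$ for every $\mu>-\nu$.*

*(ii) $\mathcal R^*[\varepsilon;W_\mu(M)]\le C\varepsilon^{2p/(p+\gamma)}$. This bound is sharp up to a factor $\varepsilon^{o(1)}$ under Assumption 2(ii), and up to a constant if $\sigma^2(\alpha)\asymp\alpha^{-\gamma}$ near zero.*

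**Proof** The statistic $\hat u_j=y_\varepsilon(HT^{-1}E(I_j)h)$ is normal with mean $u_j=\langle E(I_j)h,L^sx\rangle$ and known standard deviation $d_j$. We have $\sum_ju_j=\ell_f(x)$. By (9) and (10),
$$|u_j|\le C2^{-jp/2},\qquad d_j\le C\varepsilon2^{j\gamma/2}.$$

(i) We use the soft thresholding of Donoho and Johnstone (1994):
$$\tilde\ell=\sum_j\operatorname{sign}(\hat u_j)\big(|\hat u_j|-2d_j\sqrt j\big)_+ .$$
The $j$-th term differs from $u_j$ by at most $\min\{|u_j|,4d_j\sqrt j\}+(|\hat u_j-u_j|-2d_j\sqrt j)_+$. The last summand has $L_2(\mathbb P)$ norm at most $d_je^{-j}$. Hence the root mean square error is at most

$$C\varepsilon+C\sum_j\min\{2^{-jp/2},\varepsilon\sqrt j\,2^{j\gamma/2}\}.$$

Splitting the sum at $2^j\asymp(\varepsilon^2\ln\varepsilon^{-1})^{-1/(p+\gamma)}$ proves (i).

(ii) The upper bound is attained by $\sum_{j\le J}\hat u_j$ with $2^J\asymp\varepsilon^{-2/(p+\gamma)}$. For the lower bound put
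$$V^2=\int_{\lambda\ge\tau}\lambda^{-1}m(d\lambda),\qquad x_1=\varepsilon V^{-1}L^{-s}T^{-1}E[\tau,\infty)h.$$
Then $\|Ax_1\|=\varepsilon$, $\ell_f(x_1)=\varepsilon V$ and $\|x_1\|^2_\mu\le C\varepsilon^2\tau^{-p-\gamma}$. If $\tau$ is a large multiple of $\varepsilon^{2/(p+\gamma)}$, then $x_1\in W_\mu(M)$. The laws of the data at $0$ and $x_1$ have Kullback–Leibler divergence $1/2$, so the two-point bound gives $\mathcal R^*\ge c\varepsilon^2V^2$.

By (9), $V^2\ge\sigma^2(\alpha)-C\tau^{2-\gamma}\alpha^{-2}$ for every $\alpha$. In the first case take $\alpha=\tau^{1-\delta}$ with arbitrarily small $\delta>0$. In the second take $\alpha$ to be a large multiple of $\tau$. □

We shall use three standard facts on centered Gaussian processes with continuous paths.

*Comparison.* By the inequality of Slepian (1962), increasing the covariances while keeping the variances fixed cannot decrease the probability of staying above a given barrier. If the covariance is nonnegative, comparison with independent copies shows that events $\Omega_i$, each requiring the process to stay above some barrier on some set, satisfy

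$$\mathbb P\Big(\bigcap_i\Omega_i\Big)\ge\prod_i\mathbb P(\Omega_i). \tag{11}$$

*Shifts.* Put $Y(\beta)=Z(\beta)/\sigma(\beta)$ and $k_\beta=K(\cdot,\beta)/\sigma(\beta)$. The law of $Z\pm k_\beta$ has density $\exp\{\pm Y(\beta)-1/2\}$ with respect to that of $Z$. Also $\mathbb Ee^{Y^2(\beta)/4}=\sqrt2$. For an event $\Pi=\{Z\in B\}$ of positive probability, Jensen's inequality therefore gives

$$\mathbb P\{Z\pm k_\beta\in B\}\ge\mathbb P(\Pi)\,e^{-1/2-|\mathbb E[Y(\beta)|\Pi]|},\qquad \mathbb E[Y^2(\beta)\,|\,\Pi]\le4\ln\frac{\sqrt2}{\mathbb P(\Pi)} . \tag{12}$$

We may apply this to translates of $B$ as well. Thus a shift by $\pm k_\beta$ changes a probability $\varepsilon^{c+o(1)}$ only in the term $o(1)$.

*Suprema.* If the process $F$ is smooth on an interval $J\ni\alpha'$, then Minkowski's inequality gives, for every $q\ge1$,

$$\Big(\mathbb E\sup_J|F|^q\Big)^{1/q}\le C_q\Big(\operatorname{sd}F(\alpha')+\int_J\operatorname{sd}F'(\alpha)\,d\alpha\Big). \tag{13}$$

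For the measure $\lambda^{-\gamma}d\lambda$ on $(0,\infty)$ in place of $m$, the kernel $K$ is proportional to $(\alpha^{1-\gamma}-\beta^{1-\gamma})/(\alpha-\beta)$. The corresponding correlation is $r_\gamma(\ln(\alpha/\beta))$, so (4) is indeed a correlation function. Let $U_\gamma$ be the centered stationary Gaussian process with covariance $r_\gamma$, and put

$$\pi_\gamma(t)=\mathbb P\{U_\gamma>0\text{ on }[0,t]\},\qquad \theta=\theta(\gamma)=-\lim_{t\to\infty}t^{-1}\ln\pi_\gamma(t).$$

By (11), $\pi_\gamma(t+t')\ge\pi_\gamma(t)\pi_\gamma(t')$. Hence the limit exists and $\pi_\gamma(t)\le e^{-\theta t}$.

**Lemma 3.3** *One has $0<\theta(\gamma)\le\gamma/2$, $\theta(1/2)=3/32$, and*

$$\pi_{1/2}(t)\asymp e^{-3t/32},\qquad t\ge0. \tag{14}$$

*There is $\gamma_c\in[3/8,\sqrt3/4]$ such that $2\theta(\gamma)\ge\gamma^2$ if and only if $\gamma\le\gamma_c$.*

**Proof** Let $\eta_k$ be independent standard normal variables. FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) proved that

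$$\mathbb P\Big\{\sum_{k\ge0}\eta_kz^k\ne0\ \text{ for all }z\in[-1+2\delta,1-2\delta]\Big\}\sim C\delta^{3/8},\qquad\delta\to0,$$

with $0<C<\infty$. The series has covariance $1/(1-zz')$. After the substitution $z=\tanh(t/4)$, its correlation at lag $t$ is $1/\cosh(t/4)=r_{1/2}(t)$. The interval acquires length $4\ln((1-\delta)/\delta)$. This proves (14).

The function $g(u)=\coth u-1/u$ increases from $0$ to $1$ on $(0,\infty)$, and

$$\psi_\gamma(t):=-\ln r_\gamma(t)=\int_{(1-\gamma)t/2}^{t/2}g(u)\,du,\qquad t\ge0. \tag{15}$$

Thus $\psi_\gamma(t)$ increases with $\gamma$, whereas $\psi_\gamma(t/\gamma)$ decreases with $\gamma$ and is at most $t/2$. By Slepian's inequality, $\theta(\gamma)$ is nondecreasing and $\theta(\gamma)/\gamma$ is nonincreasing.

The process with covariance $e^{-|t|/2}$ is a time-changed Brownian motion. It stays positive on $[0,t]$ with probability $\pi^{-1}\arcsin e^{-t/2}$. Hence $\theta(\gamma)/\gamma\le1/2$.

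The two monotonicity properties and (14) show that $\theta$ is positive and continuous, and that $2\theta(\gamma)/\gamma^2$ is strictly decreasing. For $\gamma\le1/2$ they give $3\gamma/16\le\theta(\gamma)\le3/32$. So $2\theta(\gamma)/\gamma^2$ is at least $1$ at $3/8$ and at most $1$ at $\sqrt3/4$. □

**Lemma 3.4** *Let Assumptions 1 and 2 hold, and $0<\delta<1$. If $\alpha''$ is small enough, $0<\alpha'\le\alpha''$ and $t=\ln(\alpha''/\alpha')$, then*

$$\pi_\gamma((1+\delta)t)\le\mathbb P\{Z>0\text{ on }[\alpha',\alpha'']\}\le\pi_\gamma((1-\delta)t).$$

**Proof** Let $\Psi_\alpha(t)=-\ln\operatorname{corr}(Z(\alpha),Z(\alpha e^{-t}))$. We first show that

$$\sup_{t>0}\frac{|\Psi_\alpha(t)-\psi_\gamma(t)|}{\min\{t,t^2\}}\to0,\qquad\alpha\to0. \tag{16}$$

Put $G(z)=\int z(\lambda+z)^{-1}m(d\lambda)$ for $\operatorname{Re}z>0$. On the positive axis,

$$G(0+)=0,\qquad G'=\sigma^2,\qquad K(\alpha,\beta)=\frac{G(\alpha)-G(\beta)}{\alpha-\beta}.$$

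By Karamata's theorem, $\chi(\alpha):=\alpha G'(\alpha)/G(\alpha)\to1-\gamma$. Therefore $G_\alpha(z):=G(\alpha z)/G(\alpha)\to z^{1-\gamma}$ for $z>0$. Since $|G_\alpha(z)|\le|z|/\min\{1,\operatorname{Re}z\}$, Vitali's theorem gives locally uniform convergence of all derivatives. Now

$$e^{-\Psi_\alpha(t)}=\frac{\int_0^1G_\alpha'(1-u+ue^{-t})\,du}{\big(G_\alpha'(1)G_\alpha'(e^{-t})\big)^{1/2}},$$

so $\Psi_\alpha\to\psi_\gamma$ in $C^2[0,1]$. These functions and their first derivatives vanish at $0$. This proves (16) for $t\le1$.

For $t\ge1$ use the identity

$$e^{-\Psi_\alpha(t)}=\frac{\sinh(\bar\chi t/2)}{\big(\chi(\alpha)\chi(\alpha e^{-t})\big)^{1/2}\sinh(t/2)},\qquad \bar\chi=\frac1t\int_0^t\chi(\alpha e^{-u})\,du .$$

The three quantities $\bar\chi$, $\chi(\alpha)$ and $\chi(\alpha e^{-t})$ tend to $1-\gamma$ uniformly in $t$. Taking logarithms completes the proof of (16).

By (15), $t\psi_\gamma'(t)\ge(\gamma t/2)g(t/2)\ge c\min\{t,t^2\}$. Hence, for all small $\alpha$ and all $t\ge0$,
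$$\psi_\gamma((1-\delta)t)\le\Psi_\alpha(t)\le\psi_\gamma((1+\delta)t).$$
Slepian's inequality gives the assertion. □

## 4 Lower bound and adaptive estimator

For a compact set $\Lambda\subset(0,\infty)$, let $\alpha_+$ be the largest minimizer of $|\hat\ell_\alpha-\tilde\ell|$ over $\Lambda$, with $\tilde\ell$ from Lemma 3.2. This rule involves neither $\mu$ nor $M$. The triangle inequality gives

$$|\hat\ell_{\alpha_+}-\ell_f(x)|\le\Delta(\Lambda)+2|\tilde\ell-\ell_f(x)|. \tag{17}$$

For $\kappa\ge\kappa_0$ define

$$S(\kappa)=2\kappa_0+\theta(\gamma)(\kappa-\kappa_0).$$

**Theorem 4.1** *Let Assumptions 1 and 2 hold, and $\kappa>\kappa_0$.*

*(i) At the fixed element $x_0$ of Lemma 3.1,*
$$\mathbb E\Delta^2([\varepsilon^\kappa,\infty))\ge\varepsilon^{S(\kappa)+o(1)}.$$

*(ii) Suppose that $\kappa\ge2/(p+\gamma)$, which is automatic if $\mu\ge\mu_0$ or $\kappa\ge2/\gamma$. Then the rule $\alpha_+$ with $\Lambda=[\varepsilon^\kappa,1]$ satisfies*

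$$\mathcal R[\hat\ell_{\alpha_+};W_\mu(M)]\le C(\varepsilon^2\ln\varepsilon^{-1})^{\frac{\mu+\nu}{\mu+a}}+\varepsilon^{S(\kappa)+o(1)}. \tag{18}$$

**Proof** Write $\Pi(\alpha)=\{Z>0\text{ on }[\varepsilon^\kappa,\alpha]\}$.

(i) Let $\alpha_1=B\alpha_*$ with a constant $B\ge1$. By (8), (13) and Assumption 2(i),

$$\mathbb E\sup_{\alpha\ge\alpha_1}\varepsilon|Z(\alpha)|\le C\varepsilon\alpha_1^{-\gamma/2}=CB^{-1-\gamma/2}\alpha_1 .$$

Fix $B$ so large that $\varepsilon Z\ge-c_0\alpha_1/2$ on $[\alpha_1,\infty)$ with probability at least $1/2$. On that event $e\ge c_0\alpha_1/2$ on $[\alpha_1,\infty)$.

On $[\varepsilon^\kappa,\alpha_1]$ we have $b\ge0$, and $k_{\alpha_1}\ge\sigma(\alpha_1)$ by (8). So $Z-k_{\alpha_1}>0$ implies $e\ge\varepsilon\sigma(\alpha_1)$ there. Put

$$v=\min\{c_0\alpha_1/2,\ \varepsilon\sigma(\alpha_1)\},\qquad \Omega=\{e\ge v\text{ on }[\varepsilon^\kappa,\infty)\}.$$

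By (11) and (12),

$$\mathbb E\Delta^2\ge v^2\,\mathbb P(\Omega),\qquad \mathbb P(\Omega)\ge\tfrac12\,\mathbb P(\Pi(\alpha_1))\exp\big\{-\tfrac12-\mathbb E[Y(\alpha_1)\,|\,\Pi(\alpha_1)]\big\}. \tag{19}$$

Assumption 2(ii) has not been used so far. It now gives $v=\varepsilon^{\kappa_0+o(1)}$, and Lemma 3.4 gives $\mathbb P(\Pi(\alpha_1))=\varepsilon^{\theta(\kappa-\kappa_0)+o(1)}$. By (12), the conditional mean in (19) is $O(\sqrt{\ln\varepsilon^{-1}})$. This proves (i).

(ii) In view of (17) and Lemma 3.2, it suffices to bound $\mathbb E\Delta^2(\Lambda)$. If $p<2$, the point $\alpha=\varepsilon^{2/(p+\gamma)}$ lies in $\Lambda$, and Lemma 3.1 gives

$$\mathbb E\Delta^2\le b^2(\alpha)+\varepsilon^2\sigma^2(\alpha)\le C\varepsilon^{2p/(p+\gamma)}. \tag{20}$$

Let $p\ge2$. Then $|b(\alpha)|\le b_*\alpha$ on $\Lambda$, where $b_*=C$ if $p>2$ and $b_*=C\sqrt{\ln\varepsilon^{-1}}$ if $p=2$. Let $\zeta$ be the smallest zero of $Z$ in $[\varepsilon^\kappa,\alpha_*]$, and put $\zeta=\alpha_*$ if there is none. If there is a zero, then $\Delta\le b_*\zeta$. Otherwise $\Delta\le b_*\zeta+C\alpha_*|Y(\alpha_*)|$. By the symmetry of $Z$,

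$$\mathbb E\Delta^2\le Cb_*^2\Big(\varepsilon^{2\kappa}+\int_{\varepsilon^\kappa}^{\alpha_*}\alpha\,\mathbb P(\Pi(\alpha))\,d\alpha\Big)+C\alpha_*^2\,\mathbb E\big[Y^2(\alpha_*)\mathbf 1_{\Pi(\alpha_*)}\big]. \tag{21}$$

For any fixed $\delta\in(0,1)$ and small $\varepsilon$, Lemma 3.4 gives $\mathbb P(\Pi(\alpha))\le(\varepsilon^\kappa/\alpha)^{(1-\delta)\theta}$ throughout the range of integration. Since $\theta<2$, the first term in (21) is at most $\varepsilon^{S(\kappa)+o(1)}$. The second obeys the same bound by (12) and Lemma 3.4. □

The interval of Goldenshluger and Pereverzev corresponds to $\kappa=2/\gamma$.

**Corollary 4.1** *Let Assumptions 1 and 2 hold, and $\Lambda=[\underline\alpha,1]$. For every $\mu>-\nu$,*

$$\lim_{\varepsilon\to0}\frac{\ln\mathcal R_\Lambda[\varepsilon;W_\mu(M)]}{\ln\varepsilon}=\min\Big\{\frac{2(\mu+\nu)}{\mu+a},\ \frac4{2+\gamma}\Big(1+\frac{\theta(\gamma)}\gamma\Big)\Big\}.$$

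*If $\gamma\le\gamma_c$, the rule $\alpha_+$ satisfies (3) for all $\mu>-\nu$. If $\gamma>\gamma_c$, it satisfies (3) for $-\nu<\mu<\mu_*$, and no rule with values in $\Lambda$ satisfies (3) for any $\mu>\mu_*$, where $\mu_*$ is given by (5).*

**Proof** The second entry of the minimum is $S(2/\gamma)$. The limit therefore follows from Theorem 4.1 and Lemma 3.2(ii). For the remaining assertions, compare

$$2-\frac{2(\mu+\nu)}{\mu+a}=\frac{2\gamma(a+s)}{\mu+a}\quad\text{with}\quad 2-S(2/\gamma)=\frac{2(\gamma^2-2\theta)}{\gamma(2+\gamma)},$$

and use Lemma 3.3. □

In particular there is no saturation if $a+s\ge\frac83(a-\nu)$, and there is saturation if $a+s<\frac4{\sqrt3}(a-\nu)$. In Example 1(b) the factors $\varepsilon^{o(1)}$ can be removed.

**Theorem 4.2** *In Example 1(b), for every $\mu>1/2$,*

$$\mathcal R_{[\varepsilon^4,1]}[\varepsilon;W_\mu(M)]\asymp\varepsilon^{2-1/\mu}+\varepsilon^{19/10},\qquad \mathcal R^*[\varepsilon;W_\mu(M)]\asymp\varepsilon^{2-1/\mu}.$$

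*Thus some rule with values in $[\varepsilon^4,1]$ is optimal in order on $W_\mu(M)$ if and only if $\mu\le10$.*

**Proof** Write $U=U_{1/2}$, $\pi=\pi_{1/2}$ and $\theta=3/32$. We claim that

$$q(t):=\mathbb E\big[U^2(0)\mathbf 1\{U>0\text{ on }[0,t]\}\big]\le C\pi(t),\qquad t\ge1. \tag{22}$$

By monotonicity and (14), we may suppose that $t=n$ is an integer. Let $\Pi=\{U>0\text{ on }[0,2n]\}$ and $1\le i\le n$. Apply (11) to positivity on $[0,i]$, $[i,i+n]$ and $[i+n,2n]$, adding the condition $U(i)>y$ to the middle event. Integration against $2y\,dy$ over $y>0$ gives

$$\mathbb E[U^2(i)\mathbf 1_\Pi]\ge\pi(i)\,q(n)\,\pi(n-i)\ge ce^{-\theta n}q(n).$$

The covariance matrix of $U(1),\dots,U(n)$ has norm at most $C_0=\sum_{k\in\mathbb Z}1/\cosh(k/4)$. Hence $\mathbb E\exp\{\sum_iU^2(i)/(4C_0)\}\le2^{n/2}$, and Jensen's inequality yields

$$\sum_{i=1}^n\mathbb E[U^2(i)\,|\,\Pi]\le4C_0\ln\frac{2^{n/2}}{\pi(2n)}\le Cn .$$

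The last two displays give $e^{-\theta n}q(n)\le C\pi(2n)\le Ce^{-2\theta n}$. This proves (22).

By (7), the process $Y(\alpha)$ has the same law as $U(\ln(\alpha/(1+\alpha)))$. Take $\kappa=4$ in the proof of Theorem 4.1. By (14),
$$\mathbb P(\Pi(\alpha))\asymp(\varepsilon^4/\alpha)^{3/32},\qquad\varepsilon^4\le\alpha\le1.$$
By (22) and time reversal, $\mathbb E[Y^2(\alpha)|\Pi(\alpha)]$ is bounded for $\alpha=\alpha_*$ and $\alpha=\alpha_1$. Also $v\asymp\alpha_*=\varepsilon^{4/5}$. So (19) bounds $\mathbb E\Delta^2$ from below at $x_0$ by a multiple of

$$\alpha_*^2(\varepsilon^4/\alpha_*)^{3/32}=\varepsilon^{8/5+3/10}=\varepsilon^{19/10}.$$

In the other direction, (21) gives $\mathbb E\Delta^2\le C\varepsilon^{19/10}$ for $p>2$. For $p=2$ it gives $C\varepsilon^{19/10}\ln\varepsilon^{-1}\le C\varepsilon^{2-1/\mu}$, since then $\mu=5/2$. For $p<2$ we have (20). It remains to use Lemma 3.2(ii), and to apply (17) with the linear estimate from that lemma in place of $\tilde\ell$. □

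The next statement shows that the gain over $\mu_0$ needs a data-dependent parameter, random noise, and some condition on $f$ beyond $f\in X_\nu$.

**Proposition 4.1** *(i) Under Assumptions 1 and 2, every nonrandom $\alpha$ has mean square error at least $\varepsilon^{2\kappa_0+o(1)}$ at $x_0$. If $\xi$ is replaced by a suitable unit vector of $X$, depending on $\varepsilon$, the squared error is at least $\varepsilon^{2\kappa_0+o(1)}$ for all $\alpha>0$ simultaneously.*

*(ii) Under Assumptions 1 and 2(i) alone, the rule $\alpha_+$ with $\Lambda=[\underline\alpha,1]$ satisfies (3) for $-\nu<\mu\le\mu_0$.*

*(iii) For $A$ and $L$ of Example 1(a), there is $f\in X_\nu$ such that (3) fails for every $\mu>\mu_0$, every $\kappa>\kappa_0$ and every rule with values in $[\varepsilon^\kappa,\infty)$.*

**Proof** (i) With $\alpha_1$ and $v$ as in (19), we have $b\ge v$ on $[\alpha_1,\infty)$ and $\varepsilon\sigma\ge v$ on $(0,\alpha_1]$. This proves the first claim. The unit vector $\xi=-H(T+\alpha_1I)^{-1}h/\sigma(\alpha_1)$ gives $Z=k_{\alpha_1}$. Then $e\ge v$ on $(0,\infty)$ by (8).

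(ii) Use (17), together with (20) if $p<2$. If $p=2$, bound $\Delta$ by $|e(\alpha)|$ at $\alpha=(\varepsilon^2/\ln\varepsilon^{-1})^{1/(2+\gamma)}$.

(iii) Let $n_j=2^{j!}$, $t_j=n_j^{-2(a+s)}$ and $f=\sum_{j\ge1}j^{-1}n_j^{-\nu}\varphi_{n_j}$. Then
$$Z(\alpha)=\sum_i\frac{t_i^{1-\gamma/2}\eta_i}{i(t_i+\alpha)}$$
with independent standard normal $\eta_i$. Choose $\varepsilon=\varepsilon_j$ so that $\alpha_1=t_j$. If $\eta_j\ge1$, the $j$-th term is at least $t_j^{-\gamma/2}/(2j)$ on $[\varepsilon^\kappa,\alpha_1]$. The supremum over this interval of the absolute value of the remaining sum has mean at most

$$\sum_{i<j}t_i^{-\gamma/2}+\varepsilon^{-\kappa}\sum_{i>j}t_i^{1/2}=t_j^{-o(1)}.$$

Hence $\mathbb P(\Pi(\alpha_1))\ge c$ for large $j$. Moreover $\sigma(\alpha_1)\ge t_j^{-\gamma/2}/(2j)$, so $v\ge c\alpha_*/j$. Now (19) and (12) give $\mathbb E\Delta^2\ge\varepsilon_j^{2\kappa_0+o(1)}$, which contradicts (3) when $p>2$. □

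## 5 Discretization

We now drop the lower limit on $\alpha$ and show that two kinds of discretization have the same effect as such a limit. An event is called *negligible* if its probability is $O(\varepsilon^k)$ for every $k$.

First suppose that only finitely many values of the parameter are available.

**Theorem 5.1** *Let Assumptions 1 and 2 hold, $\rho\ge0$, and $\kappa=\kappa_0+2\rho/\gamma$.*

*(i) For any nonrandom sets $\Lambda\subset(0,\infty)$ with at most $\varepsilon^{-\rho+o(1)}$ elements, $\mathbb E\Delta^2(\Lambda)\ge\varepsilon^{S(\kappa)+o(1)}$ at $x_0$.*

*(ii) Let $\rho>0$, and let $\Lambda$ be the geometric grid of $\lceil\varepsilon^{-\rho}\rceil$ points with endpoints $\varepsilon^\kappa$ and $\alpha_*$. Then $\alpha_+$ satisfies (18) for every $\mu>\mu_0$.*

**Proof** (i) Fix $\kappa'>\kappa$, and let $\Omega$ be the event in (19) with $\kappa'$ in place of $\kappa$. On $\Omega$, every candidate $\alpha\ge\varepsilon^{\kappa'}$ has error at least $v$.

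Consider a candidate $\alpha<\varepsilon^{\kappa'}$. The process $Z-Y(\alpha)k_\alpha$ is independent of $Y(\alpha)$, and $k_\alpha>0$. Hence $\mathbb P(\Omega\,|\,Y(\alpha)=y)$ is nondecreasing in $y$. It is therefore at most $\mathbb P(\Omega)/(1-\Phi(y))$, where $\Phi$ is the standard normal distribution function. The conditional density of $Y(\alpha)$ given $\Omega$ is thus bounded by

$$\min\Big\{\frac{\Phi'(y)}{1-\Phi(y)},\frac{\Phi'(y)}{\mathbb P(\Omega)}\Big\}\le1+\sqrt{2\ln(1/\mathbb P(\Omega))}=\varepsilon^{o(1)} .$$

Here we used $\Phi'(y)/(1-\Phi(y))\le1+y_+$. Since $\sigma$ is decreasing,

$$\mathbb P\{|e(\alpha)|<v\,|\,\Omega\}\le\frac{\varepsilon^{o(1)}v}{\varepsilon\sigma(\varepsilon^{\kappa'})}=\varepsilon^{\gamma(\kappa'-\kappa_0)/2+o(1)}.$$

As $\gamma(\kappa'-\kappa_0)/2>\rho$, the union bound gives $\mathbb P\{\Delta\ge v\,|\,\Omega\}\to1$. So $\mathbb E\Delta^2\ge\varepsilon^{S(\kappa')+o(1)}$, and we let $\kappa'\downarrow\kappa$.

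(ii) The logarithmic step of the grid is $\omega=\varepsilon^{\rho+o(1)}$. Put

$$\Xi=1+|Y(\alpha_*)|+\sup_{\varepsilon^\kappa\le\alpha\le\alpha_*}\alpha^{1+\gamma/2}|Z'(\alpha)| .$$

By (8) and (13), every $L_q(\mathbb P)$ norm of $\Xi$ is $O(\ln\varepsilon^{-1})$. So $\{\Xi>\varepsilon^{-\delta}\}$ is negligible for fixed $\delta>0$. Since $\Delta\le|e(\alpha_*)|\le C\alpha_*\Xi$, the event $\{\Delta>\varepsilon^{\kappa_0-2\delta}\}$ contributes less than any power of $\varepsilon$ to $\mathbb E\Delta^2$.

Fix $u\ge0$, and suppose that $Z$ has a zero $\zeta$ in $[\varepsilon^{\kappa-2u/\gamma},\varepsilon^{\kappa_0+u}]$. At the first grid point $\alpha\ge\zeta$,

$$|e(\alpha)|\le C\zeta+\varepsilon\,\Xi\,\omega\,\zeta^{-\gamma/2}\le\Xi\,\varepsilon^{\kappa_0+u+o(1)},$$

because $1+\rho-\gamma\kappa/2=\kappa_0$. Lemma 3.4 therefore gives

$$\mathbb P\{\Delta>\varepsilon^{\kappa_0+u-2\delta}\}\le\varepsilon^{\theta(\kappa-\kappa_0)-\theta(1+2/\gamma)u+o(1)}\le\varepsilon^{\theta(\kappa-\kappa_0)-2u+o(1)}.$$

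The first inequality is trivial when the interval is empty, and the second uses $\theta\le\gamma/2$. Summing over the finitely many levels $u=0,\delta,\dots,\lceil\kappa/\delta\rceil\delta$ yields $\mathbb E\Delta^2\le\varepsilon^{S(\kappa)-6\delta+o(1)}$. Since $\delta$ is arbitrary, (17) completes the proof. □

Thus $N=\varepsilon^{-\rho}$ candidates lower the saturation level from $\alpha_*^2$ to $\alpha_*^2N^{-2\theta/\gamma}$, up to a factor $\varepsilon^{o(1)}$. For $\gamma=1/2$ the gain is $N^{-3/8}$. The grid of Goldenshluger and Pereverzev has $O(\ln\varepsilon^{-1})$ points. By the case $\rho=0$, no rule on that grid satisfies (3) beyond $\mu_0$.

Next let all $\alpha>0$ be allowed, but discretize the data. Let $Q$ be the spectral projector of $HH^*$ for $[\tau,\infty)$, and suppose that (1) is observed only for $\phi$ in the range of $Q$. If $H$ is compact, this amounts to finitely many observations. The discretized Tikhonov estimate is

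$$\hat\ell_{\alpha,\tau}=y_\varepsilon\big(QH(H^*QH+\alpha I)^{-1}h\big)=y_\varepsilon\big(H(T+\alpha I)^{-1}E[\tau,\infty)h\big).$$

**Theorem 5.2** *Let Assumptions 1 and 2 hold, and $\tau=\varepsilon^{\kappa+o(1)}$ with $\kappa>\kappa_0$. Then at $x_0$*

$$\mathbb E\inf_{\alpha>0}|\hat\ell_{\alpha,\tau}-\ell_f(x_0)|^2\ge\varepsilon^{S(\kappa)+o(1)}.$$

*There is a rule $\alpha_+$, based on the discretized data only, for which $\hat\ell_{\alpha_+,\tau}$ satisfies the bound (18) for every $\mu>\mu_0$.*

**Proof** Let $\bar Z$ and $\bar\sigma$ correspond to the restriction of $m$ to $[\tau,\infty)$. They are defined also at $\alpha=0$. Inequalities (8), (11), (12) and Assumption 2(i) hold for them uniformly in $\tau$. By (9), $\bar\sigma(\alpha_1)\sim\sigma(\alpha_1)$.

The bias at $x_0$ is unchanged once $\tau\le\tau_0$. For $\alpha\ge\tau$ the residual function is still at most $\min\{1,\alpha/\lambda\}$. So for $p>2$, (10) bounds the bias by $C\alpha$ on $[\tau,1]$.

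Construct $\tilde\ell$ from the blocks $I_j\cap[\tau,\infty)$, and $\alpha_+$ from the family $\hat\ell_{\alpha,\tau}$ with $\Lambda=[\tau,1]$. For $p>2$, the additional error of $\tilde\ell$ is at most $C\tau^{p/2}\le C\varepsilon^{p/(p+\gamma)}$, again by (10).

Consequently the proof of Theorem 4.1 applies once we show that, for fixed $u\in(0,\kappa)$,

$$\mathbb P\{\bar Z>0\text{ on }[\tau,\varepsilon^u]\}\le\varepsilon^{\theta(\kappa-u)+o(1)},\qquad \mathbb P\{\bar Z>0\text{ on }[0,\varepsilon^u]\}\ge\varepsilon^{\theta(\kappa-u)+o(1)}. \tag{23}$$

The uniformity in $u$ needed in (19) and (21) then follows from monotonicity.

Fix $u'\in(u,\kappa)$ and put $\beta=\varepsilon^{u'}$. By (9), the process $F(\alpha)=\alpha(Z(\alpha)-\bar Z(\alpha))$ satisfies
$$\operatorname{sd}F(\alpha)\le C\tau^{1-\gamma/2},\qquad \operatorname{sd}F'(\alpha)\le C\tau^{2-\gamma/2}\alpha^{-2}.$$
By (13), every $L_q(\mathbb P)$ norm of $\sup_{\alpha\ge\tau}|F(\alpha)|$ is $O(\tau^{1-\gamma/2})$. On the other hand, (8) gives $\alpha k_\beta(\alpha)\ge\beta\sigma(\beta)=\beta^{1-\gamma/2+o(1)}$ for $\alpha\ge\beta$. Hence $|Z-\bar Z|\le k_\beta$ on $[\beta,\infty)$ outside a negligible event. Lemma 3.4 and (12) now imply

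$$\mathbb P\{\bar Z>0\text{ on }[\beta,\varepsilon^u]\}=\varepsilon^{\theta(u'-u)+o(1)}. \tag{24}$$

Letting $u'\uparrow\kappa$ gives the first inequality in (23).

For the second, note that the derivative of $\bar Z/\bar\sigma$ has standard deviation at most $\operatorname{sd}\bar Z'(\alpha)/\bar\sigma(\alpha)\le1/(\alpha+\tau)$. Divide $[0,\beta]$ into at most $1+20\ln(1+\beta/\tau)$ intervals, on each of which $\int d\alpha/(\alpha+\tau)\le1/20$. On such an interval $\bar Z/\bar\sigma$ stays positive if it starts above $1$ and has variation at most $1$. By Markov's inequality, this has probability at least $1-\Phi(1)-1/20>1/10$. By (11) and (24),

$$\mathbb P\{\bar Z>0\text{ on }[0,\varepsilon^u]\}\ge\varepsilon^{20(\kappa-u')\ln10+\theta(u'-u)+o(1)}.$$

Letting $u'\uparrow\kappa$ completes the proof. □

As an illustration, take point evaluation in Example 1(a) with $a=0$ and $s=1$. Suppose that the first $n$ Fourier coefficients are observed with $\varepsilon^2=1/n$, so that $\tau=\varepsilon^4$. For $\mu\ge10$ and with no restriction on $\alpha>0$, the best risk of a data-driven first order Tikhonov estimate is $n^{-19/20+o(1)}$. The classical saturation rate for this estimate is $n^{-4/5}$.
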